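# Source Identification via Third-order Cumulants: A Short Proof for Skewed Noise and Generic Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated causal discovery must often work with statistics of pairs of variables, because no client observes them all. For the linear non-Gaussian acyclic model, Chen et al. (2026) state that a variable is a source exactly when certain pairwise determinants of third-order cumulants vanish. Read literally, this statement is false, both for symmetric noise and for special edge weights with exponential noise. We give a short proof that it holds for every acyclic graph, all skewed noise distributions, and almost all edge weights. Both directions come from one identity for two variables that share a single noise term. The same identity settles arbitrary noise with finite third moments: for a fixed graph and fixed noise, the criterion is correct either for almost all weights or for none, and we determine which. For skewed noise, adding a known covariance constraint removes every exceptional weight.

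## Introduction

Many methods learn a linear non-Gaussian acyclic model (LiNGAM) (Shimizu et al. 2006) by finding a source, removing its influence, and repeating. DirectLiNGAM (Shimizu et al. 2011) recognizes a source through independence tests on residuals. The federated method FedISHC (Chen et al. 2026) uses only pairwise third-order cumulants. It rests on the source criterion in Theorem 3 of that paper, which is our subject.

Several related criteria are known. Wang and Drton (2020) combine covariances with higher moments, under a faithfulness condition and generic noise moments. Drton et al. (2025) characterize graphically when the corresponding determinant vanishes identically. Schkoda, Robeva, and Drton (2024) reduce each pair of variables to a model with latent confounders, and then determine the generic ranks of its cumulant matrices. Chen et al. (2025) also study such ranks for two variables, and their smallest matrix has the determinant considered here.

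The obstacle in a pairwise analysis is that two variables can have many common ancestors. However, one pair is enough to reject a non-source, and that pair can be chosen. If $e_r$ is the *first* noise term in $x_s$, then it is also the *last* noise term in $x_r$, so these two variables share nothing else. The two-variable calculation of Chen et al. (2026, Eq. (3)), which is the closest precursor of our argument, then extends to every graph. No marginal model, rank theorem, induction, or case analysis of graphs is needed. The proceedings text of Chen et al. prints no proof of their Theorem 3, and their preprint refers to an appendix that was not available to us. We therefore cannot compare the two proofs line by line.

This paper makes three contributions. 1) We prove the criterion in a few lines for skewed noise and almost all weights, and show that neither qualification can simply be dropped. 2) We prove it, for almost all weights, for every graph and noise for which it holds at even one choice of weights. 3) For skewed noise, we show that a version that also uses covariances holds for all weights.

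## Preliminary

### Linear Non-Gaussian Acyclic Model

Let $X=(x_1,\dots,x_d)$ satisfy

$$X=\mathbf BX+E. \tag{1}$$

The noise terms $e_1,\dots,e_d$ are independent and non-Gaussian, with positive variances and finite third moments. We center them, which changes no cumulant of order two or three. The nonzero entries $b_{ij}$ of $\mathbf B$ are the weights of the edges $j\to i$ of a directed acyclic graph (DAG).

For the proofs, number the variables in a causal order. Then $\mathbf B$ is strictly lower triangular, and $\mathbf A=(\mathbf I-\mathbf B)^{-1}$ gives

$$x_i=\sum_k a_{ik}e_k,\qquad a_{ii}=1,\qquad a_{ik}=0\ \text{ for } k>i. \tag{2}$$

The variable $x_s$ is a *source* if row $s$ of $\mathbf B$ is zero. Since $\mathbf A-\mathbf I=\mathbf B\mathbf A$ and $\mathbf A$ is invertible, this is equivalent to $a_{sk}=0$ for all $k\ne s$.

### Cumulants

For centered variables, third-order cumulants are third moments:

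$$C_3(x_i)=\mathbb E[x_i^3],\qquad C_{2,1}(x_i,x_j)=\mathbb E[x_i^2x_j],\qquad C_{1,2}(x_i,x_j)=\mathbb E[x_ix_j^2].$$

Put $\kappa_k=\mathbb E[e_k^3]$ and $\sigma_k^2=\mathbb E[e_k^2]$, and call $e_k$ *skewed* if $\kappa_k\neq0$. Expanding Eq. (2) and using independence gives

$$\mathbb E[x_ix_jx_l]=\sum_k a_{ik}a_{jk}a_{lk}\kappa_k,\qquad \mathbb E[x_ix_j]=\sum_k a_{ik}a_{jk}\sigma_k^2. \tag{3}$$

### Problem Definition

The statistics of Chen et al. (2026) are

$$\tau_{sj}=\left|C_3(x_s)\,C_{1,2}(x_s,x_j)-C_{2,1}(x_s,x_j)^2\right|,\qquad T_s=\sum_{j\ne s}\tau_{sj}. \tag{4}$$

The index $s$ is fixed in the sum, as in their Algorithm 1. Their Theorem 3 asserts that

$$x_s\text{ is a source}\iff T_s=0. \tag{5}$$

All statements below concern population cumulants. "Almost all weights" refers to Lebesgue measure on the edge weights of a fixed DAG. The only outside result we use is that the zero set of a nonzero real polynomial has Lebesgue measure zero (Okamoto 1973). This is the standard route to generic identifiability.

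## Source Identification Criterion

### Two Variables with One Shared Noise Term

Suppose that $e_r$ is the only noise term that can contribute to the cross cumulants of $x_s$ and $x_j$. Then Eq. (3) reads

$$
\begin{aligned}
C_3(x_s)&=a_{sr}^3\kappa_r+\sum_{k\ne r}a_{sk}^3\kappa_k,\\
C_{1,2}(x_s,x_j)&=a_{sr}a_{jr}^2\kappa_r,\\
C_{2,1}(x_s,x_j)&=a_{sr}^2a_{jr}\kappa_r.
\end{aligned}
$$

On substitution into Eq. (4), the two terms $a_{sr}^4a_{jr}^2\kappa_r^2$ cancel. This proves the following lemma.

**Lemma 1** *Let $X$ follow Eq. (1). If $a_{sk}a_{jk}\kappa_k=0$ for all $k\ne r$, then*

$$\tau_{sj}=\Big|\,a_{sr}a_{jr}^2\kappa_r\sum_{k\ne r}a_{sk}^3\kappa_k\Big|. \tag{6}$$

Two examples show that Eq. (5) needs qualification.

**Symmetric noise.** If every $e_k$ is uniform on $[-1,1]$, all third-order cumulants vanish. Then $T_s=0$ for every variable in every graph.

**Special weights.** Let $d\ge3$, and let all noise terms have the same centered exponential distribution, with third cumulant $\kappa>0$. Take

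$$x_j=e_j\quad(j<d),\qquad x_d=b(x_1+\dots+x_{d-1})+e_d.$$

Lemma 1 with $r=j$ gives $\tau_{dj}=\kappa^2\,|b\,(1+(d-2)b^3)|$ for each $j<d$. At $b=-(d-2)^{-1/3}$, the non-source $x_d$ therefore has $T_d=0$. The smallest instance is $x_3=e_3-x_1-x_2$. For $d=5$, the weight $b\approx-0.693$ lies in the range used in the simulations of Chen et al. (2026). No cancellation between directed paths is involved.

### Identification of Sources with Skewed Noise

A source shares at most one noise term with any variable. A non-source shares exactly one with a suitably chosen earlier variable. Lemma 1 thus gives both directions of the main theorem.

**Theorem 2** *Let $X$ follow Eq. (1), and for $r<s$ put*

$$D_{sr}=\kappa_s+\sum_{r<k<s}a_{sk}^3\kappa_k.$$

1. *If $x_s$ is a source, then $T_s=0$.*
2. *If $x_s$ is not a source and $r$ is the smallest index with $a_{sr}\ne0$, then $r<s$ and $T_s\ge\tau_{sr}=|a_{sr}\kappa_rD_{sr}|$.*
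3. *Fix any DAG and any skewed noise terms. For almost all weights, and for every $s$, the variable $x_s$ is a source if and only if $T_s=0$.*

**Proof.** 1. We have $a_{sk}=0$ for $k\ne s$. So Lemma 1 applies to every $j$ with $r=s$, and the sum in Eq. (6) is zero.

2. Since $x_s$ is not a source, $r<s$. We have $a_{sk}=0$ for $k<r$ and $a_{rk}=0$ for $k>r$. So Lemma 1 applies with $j=r$, and $a_{rr}=a_{ss}=1$ gives the formula.

3. Since $\mathbf A=\mathbf I+\mathbf B+\dots+\mathbf B^{d-1}$, each of the finitely many $D_{sr}$ is a polynomial in the weights with constant term $\kappa_s\ne0$. For almost all weights none of them vanishes. Part 2 then gives $T_s>0$ for every non-source, and part 1 covers the sources. ∎

This completes the proof of the criterion. Part 2 also gives an explicit sufficient condition: with skewed noise, Eq. (5) holds whenever the sums $D_{sr}$ are nonzero. Each $D_{sr}$ is a nonzero linear form in $(\kappa_1,\dots,\kappa_d)$. Hence, for *every* fixed $\mathbf B$, faithful or not, Eq. (5) holds for all noise cumulants outside finitely many hyperplanes.

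The remaining results are supplements, and their proofs are in the Appendix.

### Identification of Sources with Arbitrary Noise

Non-Gaussian noise need not be skewed, and third-order cumulants do not see unskewed terms. Let $N_s$ be the set of indices $k$ such that $\kappa_k\ne0$ and $k$ is either $s$ or an ancestor of $s$.

**Theorem 3** *Fix the DAG and the noise terms in Eq. (1). If $|N_s|\le1$, then $T_s=0$ for all weights. If $|N_s|\ge2$, then $T_s>0$ for almost all weights.*

A source always has $|N_s|\le1$. So if every non-source has $|N_s|\ge2$, then Eq. (5) holds for all $s$ and almost all weights. Otherwise, some non-source violates Eq. (5) at every choice of weights. Up to null sets of weights, Theorem 3 therefore proves the statement of Chen et al. in every case where it is true.

### Identification of Sources without Exceptional Weights

The exponential example relies on terms of opposite signs in $D_{sr}$. Covariances can rule this out. Consider the statistic of Wang and Drton (2020),

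$$\rho_{sj}=\left|\mathrm{Var}(x_s)\,C_{2,1}(x_s,x_j)-C_3(x_s)\,\mathrm{Cov}(x_s,x_j)\right|.$$

It too can miss a non-source: if $x_1=e_1$ and $x_2=x_1+e_2$ with identically distributed noise, then $\rho_{21}=0$. However, the two statistics cannot both miss a non-source whose own noise is skewed.

**Theorem 4** *Let $X$ follow Eq. (1) with any weights, and let $\kappa_s\ne0$. Then $x_s$ is a source if and only if $\sum_{j\ne s}(\tau_{sj}+\rho_{sj})=0$.*

Up to sign, $\tau_{sj}$ and $\rho_{sj}$ are minors of the $3\times2$ matrix that Schkoda, Robeva, and Drton (2024) use for generic parameters. The constraints are thus known. Theorem 4 shows that, when all variables are observed and $e_s$ is skewed, they need no genericity assumption.

## Federated Causal Structure Learning

Suppose that all clients observe the same model and that each pair of variables is held by some client. At the population level, the server then has all pairwise cumulants. Combining our criteria with the elimination step of Chen et al. (2026) gives the following guarantee.

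**Corollary 5** *Fix a DAG and skewed noise terms in Eq. (1). For almost all weights, repeatedly removing a variable with $T_s=0$ recovers $\mathbf B$ from the pairwise third-order cumulants. If covariances are also available and the test of Theorem 4 is used, $\mathbf B$ is recovered for all weights.*

## Conclusion

The source criterion of FedISHC reduces to one two-variable identity, once a non-source is paired with the variable that owns its first noise term. The unqualified criterion is false, but this argument proves it for skewed noise and almost all weights. The same identity classifies the remaining noise distributions and, together with covariances, gives a criterion for skewed noise that has no exceptional weights. We make no claim about finite samples or latent confounders.

## Appendix

### Proof of Theorem 3

By $\mathbf A=\mathbf I+\mathbf B+\dots+\mathbf B^{d-1}$, the entry $a_{sk}$ is the sum, over directed paths from $k$ to $s$, of the products of their weights. Hence $a_{sk}\kappa_k=0$ for $k\notin N_s$.

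If $N_s\subseteq\{r\}$ for some $r$, then Lemma 1 applies to every $j$ and the sum in Eq. (6) is zero.

Otherwise let $r=\min N_s$ and $l=\max N_s$, so that $r<l\le s$. We have $a_{sk}\kappa_k=0$ for $k<r$ and $a_{rk}=0$ for $k>r$. Lemma 1 with $j=r$ gives

$$\tau_{sr}=|\kappa_r\,a_{sr}\,P|,\qquad P=\sum_{k\in N_s\setminus\{r\}}a_{sk}^3\kappa_k.$$

The polynomial $a_{sr}$ is positive when all weights equal $1$. To evaluate $P$, put weight $1$ on one directed path from $l$ to $s$ (the empty path if $l=s$) and weight $0$ elsewhere. Then $a_{sl}=1$ and $a_{sk}=0$ for $k<l$, so $P=\kappa_l\ne0$. Both polynomials are nonzero, and therefore $\tau_{sr}>0$ for almost all weights. ∎

### Proof of Theorem 4

Put $c=C_3(x_s)/\mathrm{Var}(x_s)$ and $w_k=a_{sk}^2\kappa_k-c\,a_{sk}\sigma_k^2$. By Eq. (3),

$$\rho_{sj}=\mathrm{Var}(x_s)\,|(\mathbf Aw)_j|\qquad\text{for all } j.$$

If $x_s$ is a source, then $c=\kappa_s/\sigma_s^2$ and $w=0$. Also $T_s=0$ by part 1 of Theorem 2, so the sum vanishes.

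Conversely, suppose the sum vanishes. Since $\rho_{ss}=0$ by definition, we get $\mathbf Aw=0$ and hence $w=0$. Thus $a_{sk}\kappa_k=c\,\sigma_k^2$ whenever $a_{sk}\ne0$. Taking $k=s$ shows that $c\ne0$. If $x_s$ were not a source, part 2 of Theorem 2 would give

$$\tau_{sr}=c^2\sigma_r^2\Big(\sigma_s^2+\sum_{r<k<s}a_{sk}^2\sigma_k^2\Big)>0,$$

a contradiction. ∎

### Proof of Corollary 5

Let $x_s$ be a source. Row $s$ of $\mathbf A$ is the $s$-th unit vector, and Eq. (3) gives column $s$ as

$$a_{is}=C_{2,1}(x_s,x_i)/C_3(x_s).$$

Removing $x_s$ means passing to $\tilde x_i=x_i-a_{is}x_s=\sum_{k\ne s}a_{ik}e_k$. These variables solve Eq. (1) with $e_s$ replaced by $0$, and $\tilde x_s=0$. Hence $(\tilde x_i)_{i\ne s}$ follows the model obtained by deleting row and column $s$ from both $\mathbf B$ and $\mathbf A$. By Eq. (3), its pairwise statistics, including those with $i=j$, are

$$
\begin{aligned}
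C_{1,2}(\tilde x_i,\tilde x_j)&=C_{1,2}(x_i,x_j)-a_{is}a_{js}^2\,C_3(x_s),\\
\mathrm{Cov}(\tilde x_i,\tilde x_j)&=\mathrm{Cov}(x_i,x_j)-a_{is}a_{js}\,\mathrm{Var}(x_s).
\end{aligned}
$$

Every nonempty DAG has a source. So induction recovers $\mathbf A$, and then $\mathbf B=\mathbf I-\mathbf A^{-1}$, provided the source test is correct on every induced subgraph. There are finitely many such subgraphs. Theorem 2 therefore gives this for almost all weights, and Theorem 4 gives it for all weights. ∎
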